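# Off-central paths for the monotone semidefinite linear complementarity problem: short proofs and an exactly solvable example

Claude

*Autonomous unpublished manuscript*

**Abstract** Sim and Zhao defined off-central paths for the monotone semidefinite linear complementarity problem (SDLCP) as integral curves of the affine scaling direction field. We give short, self-contained proofs of their theorems. Suppose that the initial point is strictly feasible and that the scaling matrix $P$ is analytic and makes $PXYP^{-1}$ symmetric. A trace identity then shows that the spectrum of $XY/\mu$ is constant along the path. It follows that the path exists and is analytic for all $\mu>0$, and that its accumulation points as $\mu\to0$ solve the SDLCP. For the $2\times2$ example studied by Sim and Zhao, with the dual HKM direction and initial duality gap 2, we integrate the path equations in closed form. Either a certain linear function $z$ of $Y$ vanishes identically and the path is analytic at $\mu=0$, or $z\sim C\mu^\beta$ with $C\ne0$ and $1/2<\beta<1$. In the second case the exponent rules out both analyticity in $\sqrt\mu$ and a bounded first derivative.

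## 1 Introduction

### 1.1 What is known about off-central paths?

The local convergence of an interior point method is closely tied to the smoothness of the paths it follows. Under strict complementarity, the central path of a semidefinite program is analytic at its limit point [4]. Weighted paths defined by algebraic equations behave similarly: those in [9] are analytic in the path parameter $\mu$, and those in [6] are analytic in $\sqrt\mu$.

Paths can also be defined as integral curves of the search direction. Such trajectories appear in [8], and Sim and Zhao [12] developed their theory for the monotone SDLCP. They proved existence and analyticity for $\mu>0$ for a class of directions that includes HKM and NT. For an example taken from [5], with the dual HKM direction, they then determined exactly which paths are analytic at $\mu=0$. All the other paths fail to be analytic even in $\sqrt\mu$, and have unbounded derivatives. This work was continued in [13] for general SDLCPs and in [10] for the NT direction, and it was applied to superlinear convergence in [11]. We know of no simplification of the proofs in [12], so we compare our arguments with those.

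### 1.2 Where can the proofs be shortened?

The proofs in [12] are long in two places.

The first is the proof that the extreme eigenvalues of $XY$ are proportional to $\mu$. It estimates one-sided difference quotients of these eigenvalues and has to control the derivative of the scaling matrix. We differentiate $\mathrm{Tr}((XY)^k)$ instead. This treats all the eigenvalues in one line, and neither an eigenvalue nor the scaling matrix is differentiated.

The second is the example. In [12] it is reduced to a singular nonlinear system in $\sqrt\mu$. Non-analyticity follows from further substitutions and a lemma on singular differential equations. Unboundedness of the first derivative needs a separate argument, which computes and estimates a second derivative. We use a fixed change of basis that makes every feasible $X$ diagonal. The path equations then reduce to one linear equation with elementary solutions, and both conclusions are read off from its exponents.

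### 1.3 Main results

Lemma 2.2 and Theorem 2.1 give the basic properties of the paths under Assumption 2.1. They contain Theorems 2.2–2.4 and Corollary 2.1 of [12].

Theorems 3.1 and 3.2 describe the limiting behavior for the example with the dual HKM direction. They contain the main theorem on that example, [12, Theorem 3.1], together with Theorems 3.2 and 3.3 of that paper. The proof also gives the exact order of the singularity (Proposition 3.2), which is not determined in [12].

Several ingredients are not ours. Lemma 2.1 is the standard nonsingularity argument, cf. [15]. The boundedness and continuation steps in Theorem 2.1 follow [12]. That paper also contains the case $k=1$ of the trace identity, and it singles out the quantity $y_1+y_2$ of Sect. 3 and derives a scalar differential equation for it. Traces of powers are the usual conserved quantities of isospectral flows such as the Toda lattice [3], and the spectrum of $XY$ is used to define weighted centers in [14].

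### 1.4 Notations and standard facts

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the real symmetric, positive semidefinite and positive definite matrices of order $n$, and $X\bullet Y=\mathrm{Tr}(XY)$ for $X,Y\in S^n$. For invertible $P$, let
$$H_P(U)=\tfrac12\big(PUP^{-1}+(PUP^{-1})^T\big).$$
Thus $H_I(U)$ is the symmetric part of $U$. If $X,Y\in S^n_{++}$, then $XY$ is similar to $Y^{1/2}XY^{1/2}$, so it is diagonalizable with positive eigenvalues. A prime denotes $d/d\mu$, and $f\sim g$ means $f/g\to1$ as $\mu\to0^+$.

We use two textbook theorems.

* **Analytic ODEs** [1,2]. Let $f:\Omega\to\mathbb R^m$ be analytic on an open set $\Omega\subset\mathbb R\times\mathbb R^m$. Through each point of $\Omega$ there passes a unique maximal solution of $u'=f(\mu,u)$. It is analytic, and its graph leaves every compact subset of $\Omega$ as $\mu$ approaches either end of its interval of existence.
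* **Analytic inverse function theorem.** An analytic map whose Jacobian is invertible at a point has an analytic local inverse there.

## 2 Definition and basic properties of the paths

Let $A,B:S^n\to\mathbb R^{\tilde n}$ be linear, where $\tilde n=n(n+1)/2$, and let $q\in\mathbb R^{\tilde n}$. The SDLCP is
$$XY=0,\qquad A(X)+B(Y)=q,\qquad X,Y\in S^n_+.\tag{1}$$
An *off-central path* is a solution, with values in $S^n_{++}\times S^n_{++}$, of
$$H_P(XY'+X'Y)=\frac1\mu H_P(XY),\tag{2}$$
$$A(X')+B(Y')=0,\tag{3}$$
$$(X,Y)(1)=(X^0,Y^0).\tag{4}$$
Our hypotheses are those of [12], except that the normalization $X^0\bullet Y^0=n$ is not needed in this section.

**Assumption 2.1**

(a) If $U,V\in S^n$ and $A(U)+B(V)=0$, then $U\bullet V\ge0$.

(b) $X^0,Y^0\in S^n_{++}$ and $A(X^0)+B(Y^0)=q$.

(c) The invertible matrix $P=P(X,Y)$ is analytic on $S^n_{++}\times S^n_{++}$, and $PXYP^{-1}$ is symmetric.

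We first check that (2)–(3) determine the derivatives.

**Lemma 2.1** *Under Assumption 2.1, for all $X,Y\in S^n_{++}$ the linear map*
$$(U,V)\mapsto\big(A(U)+B(V),\ H_P(XV+UY)\big)$$
*is a bijection from $S^n\times S^n$ to $\mathbb R^{\tilde n}\times S^n$.*

*Proof* The dimensions agree, so it suffices to show that any $(U,V)$ in the kernel is zero. Put
$$\bar X=PXP^T,\quad \bar U=PUP^T,\quad \bar Y=P^{-T}YP^{-1},\quad \bar V=P^{-T}VP^{-1}.$$
Since $\bar X\bar Y=PXYP^{-1}$ is symmetric, $\bar X$ and $\bar Y$ commute. Work in an orthonormal basis in which they are diagonal, with entries $\xi_i>0$ and $\eta_i>0$. The equation $H_P(XV+UY)=0$ becomes $(\xi_i+\xi_j)\bar V_{ij}+(\eta_i+\eta_j)\bar U_{ij}=0$. Hence
$$0\le U\bullet V=\bar U\bullet\bar V=-\sum_{i,j}\frac{\eta_i+\eta_j}{\xi_i+\xi_j}\,\bar U_{ij}^2 .$$
This forces $U=0$, and then $V=0$. □

The next lemma is the conservation law on which the rest of the paper depends.

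**Lemma 2.2** *Under Assumption 2.1, the eigenvalues of $XY/\mu$ are constant along an off-central path, on any interval where it is defined. In particular,*
$$X\bullet Y=\mu\,X^0\bullet Y^0,\qquad \det X\det Y=\mu^n\det(X^0Y^0).\tag{5}$$

*Proof* Let $Z=XY$ and $W=PZP^{-1}$. As $W$ is symmetric, (2) says that $H_P(Z')=W/\mu$. For $k\ge1$,
$$(\mathrm{Tr}\,Z^k)'=k\,\mathrm{Tr}(W^{k-1}PZ'P^{-1})=k\,\mathrm{Tr}\big(W^{k-1}H_P(Z')\big)=\frac k\mu\,\mathrm{Tr}\,Z^k,$$
where the middle equality uses the symmetry of $W^{k-1}$. So $\mathrm{Tr}((Z/\mu)^k)$ is constant for every $k$. By Newton's identities, the characteristic polynomial of $Z/\mu$ is constant. □

**Theorem 2.1** *Under Assumption 2.1, the following hold.*

(a) *The system (2)–(4) has a unique solution in $S^n_{++}\times S^n_{++}$ on $(0,\infty)$, and this solution is analytic.*

(b) *The solution is bounded on $(0,\bar\mu]$ for every finite $\bar\mu>0$.*

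(c) *Each of its accumulation points as $\mu\to0$ solves (1). If (1) has only one solution, the path converges to it.*

*Proof* By Lemma 2.1 and Cramer's rule, (2)–(3) express $(X',Y')$ as an analytic function on $\Omega=(0,\infty)\times S^n_{++}\times S^n_{++}$. So there is a unique maximal solution, analytic on an interval $J$.

By (3) we have $A(X)+B(Y)=q$ on $J$, and monotonicity gives $(X-X^0)\bullet(Y-Y^0)\ge0$. With (5), this reads
$$Y^0\bullet X+X^0\bullet Y\le(1+\mu)\,X^0\bullet Y^0 .$$
All four matrices are positive definite, so $X$ and $Y$ are bounded on $J\cap(0,\bar\mu]$.

On $J\cap[\epsilon,\bar\mu]$ with $\epsilon>0$, the determinant identity in (5) then keeps their eigenvalues away from zero. This part of the graph therefore lies in a compact subset of $\Omega$. It follows that $J$ has no endpoint in $(0,\infty)$, which proves (a) and (b).

An accumulation point $(X^*,Y^*)$ is positive semidefinite and satisfies the linear equation in (1). By (5), $X^*\bullet Y^*=0$, which for positive semidefinite matrices implies $X^*Y^*=0$. The last assertion of (c) now follows from (b). □

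## 3 Limiting behavior of the paths in an example

The example of [5,12] is the SDLCP with $n=2$ and linear constraints
$$X_{11}=1,\qquad X_{12}=X_{22},\qquad 2Y_{12}+Y_{22}=1.$$
It is the optimality system for minimizing $X_{22}$ over $X\in S^2_+$ subject to the first two constraints. The pairs satisfying the constraints are
$$X=\begin{pmatrix}1&x\\x&x\end{pmatrix},\qquad Y=\begin{pmatrix}y_1&y_2\\y_2&1-2y_2\end{pmatrix}.\tag{6}$$
The difference $(U,V)$ of two such pairs has $U\bullet V=0$, so the problem is monotone. Since $X\bullet Y=x+y_1$, its only solution is $x=y_1=y_2=0$, and this solution is strictly complementary.

As in [12], we use the dual HKM direction, $P=Y^{1/2}$, and a strictly feasible initial point with $X^0\bullet Y^0=2$. Assumption 2.1 then holds. In this section, a *path* means an off-central path of the example with these choices. Write the eigenvalues of $X^0Y^0$ as $2\alpha$ and $2\beta$, where
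$$0<\alpha\le\beta,\qquad\alpha+\beta=1.$$

The feasible matrices $X$ can all be diagonalized by one congruence. Put
$$y=y_1,\qquad z=y_1+y_2,\qquad L=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
Then
$$\hat X:=L^{-1}XL^{-T}=\begin{pmatrix}1-x&0\\0&x\end{pmatrix},\qquad \hat Y:=L^TYL=\begin{pmatrix}y&z\\z&1+y\end{pmatrix},\tag{7}$$
and $\hat X\hat Y=L^{-1}XYL$. Positive definiteness means that $0<x<1$, $y>0$ and $D:=y(1+y)-z^2>0$. Along a path, (5) becomes
$$x+y=2\mu,\qquad x(1-x)D=4\alpha\beta\mu^2 .\tag{8}$$
In particular, as $\mu\to0$,
$$x=O(\mu),\qquad y=O(\mu),\qquad z=O(\sqrt\mu).\tag{9}$$

**Proposition 3.1** *Every path satisfies*
$$2\mu z'=zy',\qquad y'=\frac{4\alpha\beta\mu^2}{x^2(1-x)^2}\,x' .\tag{10}$$
*Consequently $x'>0$, and $z$ vanishes either everywhere or nowhere.*

*Proof* Multiplying (2) on both sides by $Y^{-1/2}$ gives $X'+H_I(XY'Y^{-1})=X/\mu$. Multiplying this on the left by $L^{-1}$ and on the right by $L^{-T}$ gives
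$$\hat X'+H_I(\hat X\hat Y'\hat Y^{-1})=\hat X/\mu,\tag{11}$$
where
$$\hat Y'\hat Y^{-1}=\frac1D\begin{pmatrix}(1+y)y'-zz'&yz'-zy'\\(1+y)z'-zy'&yy'-zz'\end{pmatrix}.$$
The off-diagonal entry of (11) says that
$$0=(1-x)(yz'-zy')+x\big((1+y)z'-zy'\big)=(x+y)z'-zy'.$$
The diagonal entries, divided by $1-x$ and $x$ respectively, say that
$$-\frac{x'}{1-x}+\frac{(1+y)y'-zz'}D=\frac1\mu=\frac{x'}x+\frac{yy'-zz'}D,$$
whence $y'/D=x'/(x(1-x))$. Substituting (8) yields (10).

The second equation in (10) and $x'+y'=2$ give $x'>0$. The first is a homogeneous linear equation for $z$, with a coefficient that is continuous on $(0,\infty)$. So if $z$ vanishes at one point, it vanishes identically. □

When $z\neq0$, the system (10) can be solved explicitly.

**Proposition 3.2** *If $z\not\equiv0$ along a path, then $1/2<\beta<1$ and $z\sim C\mu^\beta$ for a constant $C\ne0$.*

*Proof* If $\alpha=\beta$, the diagonalizable matrix $\hat X\hat Y$ equals $\mu I$ by Lemma 2.2, and then $z\equiv0$. Hence $0<\alpha<1/2<\beta<1$.

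Since $x'>0$, we may take $x$ as the independent variable. Denote $d/dx$ by a dot. From (8) and (10),
$$2\dot\mu=1+\dot y,\qquad \frac{\dot z}z=\frac{\dot y}{2\mu},\qquad \dot y=\frac{4\alpha\beta\mu^2}{x^2(1-x)^2}.$$
The function $\phi=\mu/z$ therefore satisfies
$$\dot\phi=\frac{\dot\mu-\dot y/2}{z}=\frac1{2z},\qquad \ddot\phi=-\frac{\dot y}{4\mu z}=-\frac{\alpha\beta}{x^2(1-x)^2}\,\phi .\tag{12}$$
The last equation is linear. One solution is $f=x^\alpha(1-x)^\beta$, because $\alpha+\beta=1$ gives
$$\frac{\ddot f}f=\frac{\alpha(\alpha-1)}{x^2}-\frac{2\alpha\beta}{x(1-x)}+\frac{\beta(\beta-1)}{(1-x)^2}=-\alpha\beta\Big(\frac1x+\frac1{1-x}\Big)^2=-\frac{\alpha\beta}{x^2(1-x)^2}.$$
Exchanging $\alpha$ and $\beta$ gives an independent solution. Thus, with constants $C_1,C_2$ not both zero,
$$\phi=C_1x^\alpha(1-x)^\beta+C_2x^\beta(1-x)^\alpha .\tag{13}$$

Let $\gamma=\alpha$ if $C_1\ne0$, and $\gamma=\beta$ otherwise. As $\mu\to0$ we have $x\to0$, so (13) and its derivative give $\phi\sim Kx^\gamma$ and $\dot\phi\sim K\gamma x^{\gamma-1}$ with $K\ne0$. By the first equation in (12),
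$$\mu=\frac{\phi}{2\dot\phi}\sim\frac x{2\gamma},\qquad\text{and so}\qquad z=\frac\mu\phi\sim C\mu^{1-\gamma}$$
with $C\ne0$. The bound $z=O(\sqrt\mu)$ in (9) excludes $\gamma=\beta$. Therefore $1-\gamma=1-\alpha=\beta$. □

We can now prove the main theorem.

**Theorem 3.1** *Let $(X(\mu),Y(\mu))$ be an off-central path of the example (6), with $P=Y^{1/2}$ and $X^0\bullet Y^0=2$. The following are equivalent.*

(a) *$y_2(\mu_0)=-y_1(\mu_0)$ for some $\mu_0>0$.*

(b) *$y_2(\mu)=-y_1(\mu)$ for every $\mu>0$.*

(c) *$(X(\mu),Y(\mu))$ extends analytically to $\mu=0$.*

(d) *$(X(t^2),Y(t^2))$, $t>0$, extends analytically to $t=0$.*

(e) *$(X'(\mu),Y'(\mu))$ stays bounded as $\mu\to0$.*

*Proof* Conditions (a) and (b) are equivalent by Proposition 3.1, and (c) clearly implies (d) and (e).

Suppose that (b) fails. By Proposition 3.2, $z(t^2)\sim Ct^{2\beta}$ with $1<2\beta<2$. A nonzero analytic function vanishes to an integer order, so (d) fails. Also $z\to0$ while $|z|/\mu\to\infty$, so (e) fails by the mean value theorem.

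Suppose that (b) holds. Then $\hat X\hat Y=\mathrm{diag}\big((1-x)y,\ x(1+y)\big)$. By Lemma 2.2 and continuity,
$$F(x,y):=\big(x(1+y),\ (1-x)y\big)=\mu c$$
for a constant vector $c$. The Jacobian of $F$ at the origin is the identity, and $(x,y)\to(0,0)$ by (9). For small $\mu$ we thus have $(x,y)=F^{-1}(\mu c)$, where $F^{-1}$ is the analytic local inverse. Together with $y_1=y$ and $y_2=-y$, this proves (c). □

In [12, Theorem 3.1] the analytic paths are described by a scalar differential equation in $t=\sqrt\mu$. That equation turns out to say that $XY/\mu$ is constant.

**Theorem 3.2** *Let $(X(\mu),Y(\mu))$, $\mu>0$, be a differentiable curve of positive definite pairs of the form (6), with $x=2\mu-y_1$. Put $\tilde y_1(t)=y_1(t^2)/t^2$ and $\tilde y_2(t)=y_2(t^2)/t$. The curve solves (2)–(3) with $P=Y^{1/2}$ and extends analytically in $t$ to $t=0$ if and only if, for all $t>0$,*
$$\tilde y_2=-t\tilde y_1,\qquad \frac{d\tilde y_1}{dt}=\frac{2t\tilde y_1(2-\tilde y_1)}{1+2t^2(\tilde y_1-1)} .\tag{14}$$

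*Proof* The first equation in (14) says that $z\equiv0$. By Theorem 3.1, this also holds for any solution that is analytic at $t=0$. We may therefore assume $z\equiv0$ in both directions. Then
$$\hat X\hat Y/\mu=\mathrm{diag}(h,\,2-h),\qquad h=\tilde y_1\big(1-t^2(2-\tilde y_1)\big),$$
and
$$\frac{dh}{dt}=\big(1+2t^2(\tilde y_1-1)\big)\frac{d\tilde y_1}{dt}-2t\tilde y_1(2-\tilde y_1).$$
The coefficient of $d\tilde y_1/dt$ equals $1-x+y>0$. So the second equation in (14) holds exactly when $h$ is constant.

If the curve solves (2)–(3), then $h$ is constant by Lemma 2.2. Conversely, if $h$ is constant, so is $XY/\mu$. Then $(XY)'=XY/\mu$, which gives (2), while (3) follows from (6). Analyticity at $t=0$ follows from Theorem 3.1. □

The two remarks below are not needed for the theorems.

*Remark 3.1* The central path, on which $XY=\mu I$, has $z\equiv0$. A small change of $y_2(1)$ preserves strict feasibility and the duality gap, but makes $z\ne0$. So non-analytic paths start arbitrarily close to the central path, as observed in [12]. By (8), $\beta$ varies continuously and is not constant under this change, so it can be made irrational. Then no substitution $\mu=t^N$ with a positive integer $N$ makes the path analytic at zero. This contrasts with the weighted AHO paths near the central path, for which such an $N$ exists [7].

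*Remark 3.2* Results of a similar kind for $P=X^{-1/2}$ are mentioned, but not stated, in [12, Remark 3.2]. For this direction, (2) becomes $\hat Y'+H_I(\hat X^{-1}\hat X'\hat Y)=\hat Y/\mu$. Since $\hat X$ is diagonal, the equation integrates entry by entry: $(1-x)y$, $x(1+y)$ and $z\sqrt{x(1-x)}$ are constant multiples of $\mu$. The inverse function argument above shows that $x$ and $y$ are analytic at $\mu=0$, with $x'(0)>0$. Hence $z$ is either zero or $\sqrt\mu$ times an analytic function that does not vanish at $0$. Conditions (a), (b), (c) and (e) of Theorem 3.1 thus remain equivalent, but for this direction (d) holds on every path.

## 4 Conclusions

Under Assumption 2.1, the spectrum of $XY/\mu$ is conserved along off-central paths, and its trace and determinant suffice for global existence. In the example, the same two invariants and a fixed change of basis reduce the dual HKM equations with $y_2\neq-y_1$ to the linear equation (12). The singularity of such a path at $\mu=0$ has exponent $\lambda_{\max}(X^0Y^0)/2$, which lies strictly between $1/2$ and $1$.

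The explicit integration uses the fact that the feasible matrices $X$ of the example are simultaneously diagonalizable by congruence. We have not determined whether the spectrum of $X^0Y^0$ governs the limiting exponents for general SDLCPs.

## References

1. Amann, H.: Ordinary Differential Equations: An Introduction to Nonlinear Analysis. de Gruyter Studies in Mathematics, vol. 13 (1990)
2. Birkhoff, G., Rota, G.-C.: Ordinary Differential Equations, 4th edn. Wiley (1989)
3. Flaschka, H.: The Toda lattice. II. Existence of integrals. Phys. Rev. B **9**, 1924–1925 (1974)
4. Halická, M.: Analyticity of the central path at the boundary point in semidefinite programming. European J. Oper. Res. **143**, 311–324 (2002)
5. Kojima, M., Shida, M., Shindoh, S.: Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. Math. Program. **80**, 129–160 (1998)
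6. Lu, Z., Monteiro, R.D.C.: Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$. SIAM J. Optim. **15**, 348–374 (2004)
7. Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T.: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026)
8. Muramatsu, M., Vanderbei, R.J.: Primal-dual affine-scaling algorithms fail for semidefinite programming. Math. Oper. Res. **24**, 149–175 (1999)
9. Preiß, M., Stoer, J.: Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. Math. Program. **99**, 499–520 (2004)
10. Sim, C.-K.: Asymptotic behavior of underlying NT paths in interior point methods for monotone semidefinite linear complementarity problems. J. Optim. Theory Appl. **148**, 79–106 (2011)
11. Sim, C.-K.: Superlinear convergence of an infeasible predictor-corrector path-following interior point algorithm for a semidefinite linear complementarity problem using the Helmberg–Kojima–Monteiro direction. SIAM J. Optim. **21**, 102–126 (2011)
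12. Sim, C.-K., Zhao, G.: Underlying paths in interior point methods for the monotone semidefinite linear complementarity problem. Math. Program. **110**, 475–499 (2007)
13. Sim, C.-K., Zhao, G.: Asymptotic behavior of Helmberg–Kojima–Monteiro (HKM) paths in interior-point methods for monotone semidefinite linear complementarity problems: general theory. J. Optim. Theory Appl. **137**, 11–25 (2008)
14. Sturm, J.F., Zhang, S.: On weighted centers for semidefinite programming. Report EI 9636/A, Econometric Institute, Erasmus University Rotterdam (1996)
15. Todd, M.J., Toh, K.C., Tütüncü, R.H.: On the Nesterov–Todd direction in semidefinite programming. SIAM J. Optim. **8**, 769–796 (1998)
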